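# Computable Bounds for Solutions of Copositive Plus and Cosufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangasarian bounded the solutions of a positive semidefinite linear complementarity problem $w=Mz+q\ge0$, $z\ge0$, $z^Tw=0$ in terms of any feasible point, and he thought such bounds unlikely for copositive plus $M$. We extend his theorem to a class of *cosufficient* matrices, which contains the copositive plus, the sufficient and the strictly semimonotone matrices. If the $k\times k$ matrix $M$ is cosufficient, $(\hat z,\hat w)$ is feasible and $\hat w_I>0$, then every solution $\bar z$ satisfies

$$\sum_{i\in I}\bar z_i\le\big(\gamma\,\hat z^T\hat w+\delta\|\hat z\|_1^2\big)\big/\min_{i\in I}\hat w_i .$$

Here $\delta=(k+1)\rho^2$, $\gamma=1+(k+1)\delta$, and $\rho$ is the circuit imbalance of $(M,\,-\mathrm{Id})$. A solution component of a feasible cosufficient problem is bounded exactly when a bound of this kind applies to it. We also show that the underlying inequality holds for all $q$ and all pairs of feasible points if and only if $M$ is cosufficient.

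For copositive plus $M$ the numerator can be replaced by $\hat z^T\hat w+\theta(\hat z)$. The correction $\theta$ is the least possible one depending only on $\hat z$ and $M+M^T$, and it vanishes when $M$ is positive semidefinite. Unless P = NP, no bound computable in polynomial time is always close to the largest solution norm, even for strictly copositive $M$.

## 1. Introduction

Given a real $k\times k$ matrix $M$ and a vector $q\in R^k$, the linear complementarity problem asks for $(z,w)\in R^{2k}$ with

$$w=Mz+q\ge0,\quad z\ge0,\quad z^Tw=0. \tag{1.1}$$

A point is feasible if it meets all these conditions except possibly the last. For positive semidefinite $M$, Mangasarian [14, Theorem 2.2] proved that a variable of a feasible problem is bounded on the solution set if and only if its complement is positive at some feasible point $(\hat z,\hat w)$. Such a point then gives a numerical bound, for example $\|\bar z_I\|_1\le\hat z^T\hat w/\min_{i\in I}\hat w_i$. For copositive plus $M$ he proved the "only if" part, left the "if" part open, and judged numerical bounds unlikely [14, Remark 2.4].

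The bounds were extended to monotone nonlinear problems in [15]. For $P_*(\kappa)$ matrices they hold with an extra factor $1+4\kappa$, an estimate familiar from interior point theory [10]; see also [11, Lemma 8.2]. The matrices that are $P_*(\kappa)$ for some $\kappa$ are the sufficient matrices [7, 18]. E.-Nagy and Végh [5] recently characterized them by a sign condition on pairs of vectors and bounded $\kappa$ in terms of the input length. A copositive plus matrix need not be sufficient, and then no multiple of $\hat z^T\hat w$ need give a valid bound (Example 2.10).

For copositive plus matrices, boundedness of the whole solution set was characterized in [13]. The qualitative "if" part can be deduced from Cottle's description of solution rays [1]. Our concern is the numerical bounds, and the exact class of matrices that admits them.

We call $M$ *cosufficient* if for each $u\ge0$ with $u_i(Mu)_i\le0$ for all $i$ there is a positive diagonal matrix $D$, which may depend on $u$, such that $(DM+M^TD)u=0$. Theorem 2.4 shows that these are exactly the matrices for which an inequality

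$$z^T\hat w+\hat z^Tw\le\gamma\,(z^Tw+\hat z^T\hat w)+\delta\|\hat z\|_1^2 \tag{1.2}$$

holds for all $q$ and all feasible $(z,w)$ and $(\hat z,\hat w)$. It gives explicit constants, and it also gives the exact condition when $(z,w)$ is restricted to be a solution. The last term of (1.2) may be formed from any prescribed set of variables. When that set is empty we recover the characterization in [5], whose method of examining pairs of extreme rays we adapt.

Theorem 2.7, our principal result, carries all of Mangasarian's equivalences over to cosufficient matrices. With $\varphi=\gamma\hat z^T\hat w+\delta\|\hat z\|_1^2$, $\hat w_I>0$ and $\hat z_J>0$, the bounds are

$$\begin{cases}\|\bar z_I\|_1\le\varphi/\min_{i\in I}\hat w_i\\ \|\bar w_J\|_1\le\varphi/\min_{j\in J}\hat z_j\\ \|(\bar z_I,\bar w_J)\|_1\le\varphi/\min_{i\in I,\,j\in J}\{\hat w_i,\hat z_j\}.\end{cases} \tag{1.3}$$

Theorem 2.8 shows that the class is closed under transposition.

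For copositive plus $M$, Theorem 3.1 gives (1.3) with $\varphi=\hat z^T\hat w+\theta(\hat z)$, where $\theta$ does not involve the skew-symmetric part of $M$. This contains Mangasarian's theorem with its original constants. It also bounds the Karush–Kuhn–Tucker points of nonconvex quadratic programs with copositive plus Hessians. The constants can be large, and Theorem 3.4 shows that a large overestimate is sometimes unavoidable in polynomial time unless P = NP.

Our notation is as follows. We write $K=\{1,\dots,k\}$, $e$ for a vector of ones, $u\circ x$ for the componentwise product, and $y^+,y^-\ge0$ for the positive and negative parts of $y$. For an index $t\in\{1,\dots,2k\}$ of $p=(z,w)$, the complementary index $t\pm k$ is denoted by $t'$. We put

$$G=\{(u,Mu)\mid u\in R^k\},\qquad \langle a,b\rangle=\sum_{t=1}^{2k}a_tb_{t'},\qquad h(u,x)=u\circ Mx+x\circ Mu .$$

Thus $\langle a,b\rangle=e^Th(u,x)$ for $a=(u,Mu)$ and $b=(x,Mx)$. The feasible set of (1.1) is $S$ and its solution set is $\bar S$.

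The matrix $M$ is *copositive plus* if $u^TMu\ge0$ for all $u\ge0$, with equality only when $(M+M^T)u=0$. It is *strictly copositive* if $u^TMu>0$ for $0\ne u\ge0$. It is *strictly semimonotone* if $u\ge0$ and $u\circ Mu\le0$ imply $u=0$. It is *sufficient* if $u\circ Mu\le0$ implies $u\circ Mu=0$, and the same holds for $M^T$.

## 2. Bounds for Solutions of Cosufficient Linear Complementarity Problems

We define the class relative to the set $N$ of variables allowed in the last term of (1.2).

**2.1 Definition** Let $N\subset\{1,\dots,2k\}$. A vector $u$ is *$N$-reversed* if $u\circ Mu\le0$ and $(u,Mu)_N\ge0$. The matrix $M$ is *$N$-cosufficient* if for each $N$-reversed $u$ there is a positive diagonal $D$ with $(DM+M^TD)u=0$. Cosufficient means $K$-cosufficient.

The class grows with $N$. If $M$ is copositive plus, then a $K$-reversed $u$ has $u^TMu=0$, so $D=\mathrm{Id}$ serves. If $M$ is strictly semimonotone, only $u=0$ is $K$-reversed. The $\emptyset$-cosufficient matrices are the sufficient ones, since for $N=\emptyset$ condition (ii) of Theorem 2.4 below is equivalent to sufficiency [5, Theorem 1.4]. Extending vectors by zeros shows that principal submatrices of a cosufficient matrix are cosufficient.

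We need two known facts. The first is the identity of [14, Lemma 2.1], written for two feasible points.

**2.2 Lemma** Let $p=(z,w)$ and $\hat p=(\hat z,\hat w)$ lie in $S$. Then

$$\langle p,\hat p\rangle=z^T\hat w+\hat z^Tw=z^Tw+\hat z^T\hat w-(z-\hat z)^TM(z-\hat z). \tag{2.1}$$

**Proof** Substitute $M(z-\hat z)=w-\hat w$ and expand. □

A nonzero vector of a subspace is *elementary* if its support is minimal. Any vector of the subspace whose support lies in that of an elementary vector is a multiple of it. A vector $a$ *conforms* to $y$ if $a_t\ne0$ implies $a_ty_t>0$.

**2.3 Lemma** (Rockafellar [17]) Each vector $y$ of a subspace is a finite sum of elementary vectors of that subspace which conform to $y$.

Since $G$ is the kernel of the rank $k$ matrix $(M,\,-\mathrm{Id})$, its elementary vectors have at most $k+1$ nonzero components. The *circuit imbalance* $\rho$ is the largest ratio $|a_s/a_t|$ of two nonzero components of an elementary vector $a\in G$. By Cramer's rule, each such ratio is the absolute value of a quotient of minors of $M$, the empty minor being 1. For integer $M$, Hadamard's inequality therefore gives

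$$\rho\le\prod_{j=1}^k\max\{1,\|M_{\cdot j}\|_2\}. \tag{2.2}$$

**2.4 Theorem** Let $M$ be any real $k\times k$ matrix and let $N\subset\{1,\dots,2k\}$. Put $\delta=(k+1)\rho^2$ and $\gamma=1+(k+1)\delta$. The following are equivalent.

(i) $M$ is $N$-cosufficient.

(ii) If $u$ is $N$-reversed, $x\in R^k$ and $h(u,x)\le0$, then $h(u,x)=0$.

(iii) For all $q$ and all $p,\hat p\in S$,

$$z^T\hat w+\hat z^Tw\le\gamma\,(z^Tw+\hat z^T\hat w)+\delta\|\hat p_N\|_1^2. \tag{2.3}$$

(iv) The left side of (2.3) is bounded uniformly over all $q$ and all $p,\hat p\in S$ for which $z^Tw$, $\hat z^T\hat w$ and $\|\hat p_N\|_1$ are at most 1.

Let (ii′) be (ii) restricted to those $x$ with $\min\{x_i,(Mx)_i\}\le0$ for all $i$. Let (iii′) and (iv′) be (iii) and (iv) restricted to $p\in\bar S$. Then (ii′), (iii′) and (iv′) are equivalent to one another.

**Proof** (i)⇔(ii): Fix $u$. By Stiemke's theorem [12], the range of the linear map $x\mapsto h(u,x)$ contains no nonzero nonpositive vector if and only if it is orthogonal to some $d>0$. With $D=\operatorname{diag}(d)$ we have $d^Th(u,x)=x^T(DM+M^TD)u$, which gives the equivalence.

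(ii)⇒(iii): Put $y=p-\hat p\in G$ and $g=z^Tw+\hat z^T\hat w$. From $-\hat p\le y\le p$ we get

$$\sum_{i\in K}(y_iy_{i'})^+\le g,\qquad \|y_N^-\|_1\le\|\hat p_N\|_1. \tag{2.4}$$

Decompose $y$ by Lemma 2.3, and let $a=(u,Mu)$ and $b=(x,Mx)$ run independently over the terms. Let $m(a)$ be the least nonzero $|a_t|$. Then

$$|\langle a,b\rangle|\le\|a\|_1\|b\|_\infty\le\delta\,m(a)m(b). \tag{2.5}$$

Put $\nu(a,b)=\sum_t(a_tb_{t'})^+$. A nonzero product $a_tb_{t'}$ has the sign of $y_ty_{t'}$, so

$$\sum_{a,b}\nu(a,b)=\sum_{t=1}^{2k}(y_ty_{t'})^+\le2g. \tag{2.6}$$

Call $a$ *small* if $u$ is not $N$-reversed. A small term has a negative component in $N$ or a positive product $a_ia_{i'}$. Hence

$$m(a)\le\|a_N^-\|_1+\sum_{i\in K}\sqrt{(a_ia_{i'})^+}.$$

Conformity gives $\sum_a\|a_N^-\|_1=\|y_N^-\|_1$. With the Cauchy–Schwarz inequality it also gives $\sum_a\sqrt{(a_ia_{i'})^+}\le\sqrt{(y_iy_{i'})^+}$. By (2.4),

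$$\sum_{a\text{ small}}m(a)\le\|\hat p_N\|_1+\sqrt{kg}. \tag{2.7}$$

Each ordered pair $(a,b)$ falls under one of three cases.

1. If $\nu(a,b)>0$, then $\nu(a,b)\ge m(a)m(b)$, and (2.5) gives $|\langle a,b\rangle|\le\delta\nu(a,b)$.
2. If $\nu(a,b)=0$ and one of the terms, say $a$, is not small, then $u$ is $N$-reversed and $h(u,x)\le0$. By (ii), $\langle a,b\rangle=0$.
3. If $\nu(a,b)=0$ and both terms are small, we use (2.5) as it stands.

Summing and using (2.6) and (2.7),

$$|\langle y,y\rangle|\le2\delta g+\delta\big(\|\hat p_N\|_1+\sqrt{kg}\big)^2\le2(k+1)\delta g+2\delta\|\hat p_N\|_1^2 .$$

Identity (2.1) reads $\langle p,\hat p\rangle=g-\frac12\langle y,y\rangle$, and (2.3) follows.

(iii)⇒(iv): This is immediate.

(iv)⇒(ii): Suppose that $u$ is $N$-reversed and $0\ne h(u,x)\le0$. For $\lambda>0$ put

$$y=\lambda(u,Mu)+(x,Mx),\qquad p=y^+,\qquad\hat p=y^-,\qquad q=\hat w-M\hat z. \tag{2.8}$$

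Since $p-\hat p\in G$, both points are feasible for this $q$. For each $i\in K$,

$$y_iy_{i'}=\lambda^2u_i(Mu)_i+\lambda h_i(u,x)+x_i(Mx)_i\le x_i(Mx)_i. \tag{2.9}$$

Hence $z^Tw+\hat z^T\hat w=\sum_i(y_iy_{i'})^+$ stays bounded as $\lambda\to\infty$. So does $\hat p_N$, because $\hat p_N\le(x,Mx)_N^-$. But $\langle p,\hat p\rangle=\sum_i(y_iy_{i'})^-\to\infty$. Multiplying $p$, $\hat p$ and $q$ by a fixed small positive number contradicts (iv).

(ii′)⇒(iii′)⇒(iv′): If $p\in\bar S$, then $y_i$ and $y_{i'}$ are never both positive. The same is then true of every term of the decomposition of $y$, so case 2 above needs only (ii′). The second implication is immediate.

(iv′)⇒(ii′): It suffices to show that $p$ in (2.8) is a solution for large $\lambda$ when $\min\{x_i,(Mx)_i\}\le0$ for all $i$. By (2.9), $y_iy_{i'}>0$ for large $\lambda$ requires $u_i(Mu)_i=h_i(u,x)=0$ and $x_i(Mx)_i>0$. These relations force $u_i=(Mu)_i=0$ and $x_i<0$, so that $y_i<0$. Thus $z^Tw=0$. □

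As a first consequence, no matrix has Mangasarian's qualitative property for all $q$ without also having numerical bounds.

**2.5 Corollary** For any real $k\times k$ matrix $M$ the following are equivalent.

(i) For all $q$ and $t$, if some $\hat p\in S$ has $\hat p_{t'}>0$, then the $t$th component is bounded on $\bar S$.

(ii) For all $q$, $\hat p\in S$ and $\bar p\in\bar S$, we have $\langle\bar p,\hat p\rangle\le\gamma\hat z^T\hat w+\delta\|\hat p\|_1^2$.

**Proof** Clearly (ii) implies (i). If (ii) fails, then condition (ii′) of Theorem 2.4 fails for $N=\{1,\dots,2k\}$. In (2.8) we then have $(u,Mu)\ge0$, so $\hat p$ and $q$ are constant for large $\lambda$. The points $p$ are solutions and $\langle p,\hat p\rangle\to\infty$, so (i) fails. □

When $N\subset K$, inequality (2.3) also implies solvability and identifies the unbounded components. The next lemma prepares for this by a standard degree argument with the Chen–Harker–Kanzow–Smale smoothing function.

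**2.6 Lemma** Let $N\subset K$, let $M$ be $N$-cosufficient, and let $(\hat z,\hat w)\in S$ with $\hat w>0$. For each $\mu\ge0$ there is $(z,w)\in S$ with $z\circ w=\mu e$.

**Proof** For $0\le s\le1$ put $q_s=\hat w-sM\hat z$ and $w=Mz+q_s$. Define

$$F_i(s,z)=z_i+w_i-\sqrt{(z_i-w_i)^2+4s\mu},\qquad i\in K.$$

Then $F(s,z)=0$ if and only if $(z,w)\ge0$ and $z\circ w=s\mu e$. The point $(s\hat z,\hat w)$ is feasible for $q_s$. By (2.3), every zero therefore satisfies

$$z^T\hat w\le s\gamma(k\mu+\hat z^T\hat w)+s^2\delta\|\hat z_N\|_1^2 .$$

So the zeros are bounded uniformly in $s$, and the only zero for $s=0$ is $z=0$. Near that point $F(0,z)=2z$. By homotopy invariance, $F(1,\cdot)$ has Brouwer degree 1 on a large ball, and hence has a zero. Finally, $q_1=q$. □

Following [14], for nonempty $I,J\subset K$ we put

$$W_I=\{(z,w)\in S\mid w_I>0\},\qquad Z_J=\{(z,w)\in S\mid z_J>0\}.$$

We let $\bar Z_I$, $\bar W_J$ and $\bar S_{IJ}$ be the sets of values of $z_I$, $w_J$ and $(z_I,w_J)$ on $\bar S$.

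**2.7 Theorem** Let $N\subset K$, let $M$ be $N$-cosufficient and let $S\ne\emptyset$. With $\gamma$ and $\delta$ as in Theorem 2.4, put

$$\varphi=\varphi(\hat z,\hat w)=\gamma\,\hat z^T\hat w+\delta\|\hat z_N\|_1^2 .$$

Then $\bar S\neq\emptyset$, and the following hold for all nonempty $I,J\subset K$.

(a) (i) $W_I\ne\emptyset$ ⇔ (ii) $\bar Z_I$ is bounded ⇔ (iii) $W_I\ne\emptyset$ and

$$\|\bar z_I\|_1\le\varphi/\min_{i\in I}\hat w_i\qquad\forall\,\bar z_I\in\bar Z_I,\ \forall\,(\hat z,\hat w)\in W_I .$$

(b) (i) $Z_J\ne\emptyset$ ⇔ (ii) $\bar W_J$ is bounded ⇔ (iii) $Z_J\ne\emptyset$ and

$$\|\bar w_J\|_1\le\varphi/\min_{j\in J}\hat z_j\qquad\forall\,\bar w_J\in\bar W_J,\ \forall\,(\hat z,\hat w)\in Z_J .$$

(c) (i) $W_I\cap Z_J\ne\emptyset$ ⇔ (ii) $\bar S_{IJ}$ is bounded ⇔ (iii) $W_I\cap Z_J\ne\emptyset$ and

$$\|(\bar z_I,\bar w_J)\|_1\le\varphi/\min_{i\in I,\,j\in J}\{\hat w_i,\hat z_j\}\qquad\forall\,(\bar z_I,\bar w_J)\in\bar S_{IJ},\ \forall\,(\hat z,\hat w)\in W_I\cap Z_J .$$

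(d) Let $H=\{t\mid p_{t'}=0\text{ for all }p\in S\}$. There is $a\in G$, positive on $H$ and zero elsewhere, such that $\bar p+\lambda a\in\bar S$ for all $\bar p\in\bar S$ and $\lambda\ge0$.

**Proof** By averaging feasible points, choose $\hat p\in S$ with $\hat p_{t'}>0$ for all $t\notin H$. For $0<\varepsilon\le1$, the point $\hat p^\varepsilon=(\hat z,\hat w+\varepsilon e)$ is feasible for $q+\varepsilon e$. By Lemma 2.6 with $\mu=0$, that perturbed problem is solvable. The vectors $q$ for which (1.1) is solvable form a finite union of finitely generated cones, which is closed. Hence $\bar S\ne\emptyset$.

(d): Lemma 2.6 with $\mu=1$ gives a point $p^\varepsilon$, feasible for $q+\varepsilon e$, with $p^\varepsilon_tp^\varepsilon_{t'}=1$ for all $t$. By (2.3),

$$p^\varepsilon_t\hat p_{t'}\le\langle p^\varepsilon,\hat p^\varepsilon\rangle\le\gamma(k+\hat z^T\hat w+e^T\hat z)+\delta\|\hat z_N\|_1^2 .$$

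So $p^\varepsilon_t$ stays bounded as $\varepsilon\to0$ for each $t\notin H$.

Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. Hence $p^\varepsilon$ is within $O(\varepsilon)$ of $S$. For $t\in H$ this gives $p^\varepsilon_{t'}\to0$, and so $p^\varepsilon_t\to\infty$.

Thus $y^\varepsilon=p^\varepsilon-\hat p^\varepsilon\in G$ is bounded outside $H$ and tends to $+\infty$ on $H$. The projection of $G$ to the coordinates outside $H$ has a linear right inverse on its range. So there are bounded vectors $b^\varepsilon\in G$ that agree with $y^\varepsilon$ outside $H$. For small $\varepsilon$, the vector $a=y^\varepsilon-b^\varepsilon$ is positive on $H$ and zero elsewhere.

Let $\bar p\in\bar S$ and $\lambda\ge0$. Then $\bar p+\lambda a\in S$. A complementary pair that meets $H$ has product zero throughout $S$. On every other pair, $\bar p+\lambda a$ agrees with $\bar p$. Hence $\bar p+\lambda a\in\bar S$.

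(a), (b), (c): In each case (iii)⇒(ii) is clear. By (d), a component that is bounded on $\bar S$ lies outside $H$, so the point $\hat p$ chosen above gives (ii)⇒(i). For (i)⇒(iii), apply (2.3) to any solution and any feasible point to get

$$\sum_{i\in K}\bar z_i\hat w_i+\sum_{j\in K}\bar w_j\hat z_j\le\varphi. \tag{2.10}$$

All terms are nonnegative. Keep those indexed by $I$, by $J$, or by both, and divide by the least coefficient. □

The next result extends to cosufficient matrices a symmetry known for $P_*$ matrices [7, 18].

**2.8 Theorem** If $M$ is cosufficient, then so is $M^T$.

**Proof** Let $0\ne v\ge0$ and $v\circ M^Tv\le0$. The set $\alpha=\{i\mid(M^Tv)_i\le0\}$ contains the support of $v$. For $i\in\alpha$, put $\hat w_i=0$ if $v_i>0$, and put $\hat z_i=0$ if $(M^Tv)_i<0$. Set all other components of $\hat z,\hat w\in R^\alpha$ equal to 1.

Consider the problem with the cosufficient matrix $M_{\alpha\alpha}$ and $q=\hat w-M_{\alpha\alpha}\hat z$. Its feasible points satisfy

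$$v_\alpha^Tw-(M^Tv)_\alpha^Tz=v_\alpha^Tq=0,$$

and every term on the left is nonnegative. So the variables that vanish on the whole feasible set are exactly those that vanish at $(\hat z,\hat w)$.

Take the direction given by Theorem 2.7(d) and extend its first half by zeros to a vector $u\in R^k$. Then

$$\operatorname{sign}u=\operatorname{sign}v,\qquad\operatorname{sign}(Mu)_i=-\operatorname{sign}(M^Tv)_i\quad(i\in\alpha). \tag{2.11}$$

Since the direction generates a ray of solutions, $u\circ Mu=0$. By (2.11), $v\circ M^Tv=0$ as well.

Suppose that $(v,M^Tv)$ is elementary in the graph of $M^T$. Choose $D$ for $u$ as in Definition 2.1. By (2.11), the vector $(Du,M^TDu)=(Du,-DMu)$ vanishes wherever $(v,M^Tv)$ does. It is therefore a positive multiple of $(v,M^Tv)$, and (2.11) holds for all $i\in K$.

For general $v$, decompose $(v,M^Tv)$ by Lemma 2.3. The preceding argument applies to each term. Adding the resulting vectors gives a $u$ for which (2.11) holds for all $i\in K$. Since $v\circ M^Tv=0$, there is a positive diagonal $E$ with $Ev=u$ and $EM^Tv=-Mu$. Hence $(EM^T+ME)v=0$. □

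**2.9 Remark** Definition 2.1 with $N=K$ strengthens the conditions that define Eaves' class $L$, so the solvability assertion of Theorem 2.7 also follows from [4]. The bounds can fail in $L$, as Example 2.11 shows. Since $H$ depends only on $S$, the linear programs of [14, Algorithm 2.6] find the bounded components of $z$ for every feasible cosufficient problem.

Two examples show the limits of these results.

**2.10 Example** For $\tau\ge1$ take the strictly copositive problem

$$M=\begin{pmatrix}\tau&1\\2\tau&1\end{pmatrix},\qquad q=\begin{pmatrix}-\tau\\-\tau\end{pmatrix}.$$

Up to scale, the elementary vectors of $G$ are $(0,1,1,1)$, $(1,0,\tau,2\tau)$, $(-1,\tau,0,-\tau)$ and $(-1,2\tau,\tau,0)$. So $\rho=2\tau$. Both $\hat p=(1,0,0,\tau)$ and $\bar p=(0,\tau,0,0)$ are solutions, and $\bar z_2\hat w_2=\rho^2/4$. Thus the last term of (1.2) cannot be dropped, and the exponent of $\rho$ in $\delta$ cannot be lowered.

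**2.11 Example** The matrix $M=\begin{pmatrix}0&0\\-1&1\end{pmatrix}$ lies in Eaves' class $L$. For $q=0$, the feasible point $\hat z=\hat w=(0,1)$ has $\hat w_2>0$, yet $\bar z=(\lambda,\lambda)$ is a solution for every $\lambda\ge0$.

The transpose of this matrix satisfies (ii′) of Theorem 2.4 with $N=K$. Indeed, its nonzero $K$-reversed vectors are $u=(u_1,0)$ with $u_1>0$, for which $h(u,x)=(-u_1x_2,0)$, and the restriction on $x$ gives $x_2\le0$. For the transpose and $q=(1,-1)$, every feasible point has $z_2=1$ and $w_2=0$. So the bounds for solutions alone do not imply (ii)⇒(i) in Theorem 2.7(a).

## 3. Bounds for Solutions of Copositive Plus Problems and Quadratic Programs

For copositive plus matrices we can dispense with $\rho$ and take $\gamma=1$. Let $A=(M+M^T)/2$, and for $\hat z\ge0$ define

$$\theta(\hat z)=\theta_A(\hat z)=-\inf_{z\ge0}\,(z-\hat z)^TA(z-\hat z).$$

By a *splitting* we mean a representation $A=P+C$ by symmetric matrices, together with a set $N\subset K$ and numbers $d_i>0$ for $i\in N$. We require that $P$ be positive semidefinite, that $C$ vanish outside $N\times N$, and that

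$$z^TCz\ge\sum_{i\in N}d_iz_i^2\qquad\text{for all }z\ge0 .$$

The existence of a splitting in the next theorem goes back to Cottle, Habetler and Lemke [2]. We include its short proof.

**3.1 Theorem** Let $M$ be copositive plus.

(a) $A$ has a splitting. For every splitting and every $\hat z\ge0$,

$$0\le\theta(\hat z)\le\sum_{i\in N}\frac{\big((C\hat z)_i^+\big)^2}{d_i}-\hat z^TC\hat z. \tag{3.1}$$

(b) If $S\ne\emptyset$, all conclusions of Theorem 2.7 hold with $\varphi=\hat z^T\hat w+\theta(\hat z)$, and so does (2.10).

(c) For each $\hat z\ge0$ there is a problem with matrix $A$, a feasible point $(\hat z,0)$ and a solution for which (2.10), with this $\varphi$, is an equality. Moreover, $\theta\equiv0$ if and only if $M$ is positive semidefinite.

**Proof** (a): Choose $u\ge0$ with $Au=0$ whose support $\sigma$ is as large as possible, and let $N=K\setminus\sigma$. If $x_N\ge0$, then $x+\lambda u\ge0$ for large $\lambda$, so

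$$x^TAx=(x+\lambda u)^TA(x+\lambda u)\ge0. \tag{3.2}$$

Hence $A_{\sigma\sigma}$ is positive semidefinite. Taking $x_N$ to be a coordinate vector in (3.2) shows that each column of $A_{\sigma N}$ is orthogonal to the kernel of $A_{\sigma\sigma}$. So $A_{\sigma N}=A_{\sigma\sigma}Y$ for some $Y$, and

$$x^TAx=(x_\sigma+Yx_N)^TA_{\sigma\sigma}(x_\sigma+Yx_N)+x_N^T(A_{NN}-Y^TA_{\sigma\sigma}Y)x_N .$$

Let the two terms define $P$ and $C$.

For $x_N\ge0$ and $x_\sigma=-Yx_N$ we have $x^TCx=x^TAx\ge0$. If this value is zero, then $A(x+\lambda u)=0$ for large $\lambda$ because $M$ is copositive plus. The choice of $\sigma$ then gives $x_N=0$. So $C_{NN}$ is strictly copositive, and suitable $d_i$ exist by compactness.

For any splitting and any $z\ge0$,

$$(z-\hat z)^TA(z-\hat z)\ge\sum_{i\in N}\big(d_iz_i^2-2z_i(C\hat z)_i\big)+\hat z^TC\hat z .$$

Minimizing each term over $z_i\ge0$ gives the upper bound in (3.1). The choice $z=\hat z$ gives the lower bound.

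(b): The matrix $M$ is cosufficient, so Theorem 2.7 applies. Its bounds use $\varphi$ only through (2.10), and by (2.1) that inequality holds with the present $\varphi$.

(c): A quadratic function bounded below on a nonempty polyhedron attains its minimum there [6]. Let $\bar z$ attain the infimum defining $\theta(\hat z)$. The optimality conditions say that $\bar z$ and $\bar w=A(\bar z-\hat z)$ solve the problem with matrix $A$ and $q=-A\hat z$. The point $(\hat z,0)$ is feasible for that problem, and (2.1) gives $\hat z^T\bar w=\theta(\hat z)$. The last assertion holds because every vector is a difference of two nonnegative vectors. □

**3.2 Remark** If $A=P+C$, where $P$ is positive semidefinite and $C$ is nonnegative with a positive diagonal entry in each nonzero row, then (3.1) holds with $d_i=C_{ii}$. The bounds then cost only matrix–vector products. In Example 2.10 the choice $C=A$ gives $\bar z_2\le\tau+1+1/(4\tau)$, while the value $\bar z_2=\tau$ is attained. We do not claim that good values of $d_i$ are easy to find in general.

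Consider next the quadratic program

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad y=Bx-b\ge0,\ x\ge0, \tag{3.3}$$

with $Q$ symmetric. Its Karush–Kuhn–Tucker points are the solutions of

$$y=Bx-b\ge0,\quad v=Qx+c-B^Tu\ge0,\quad x\ge0,\quad u\ge0 \tag{3.4}$$

for which $x^Tv=u^Ty=0$.

**3.3 Corollary** Let $Q$ be symmetric and copositive plus, and let $(\hat x,\hat y,\hat u,\hat v)$ satisfy (3.4). Then (3.3) has Karush–Kuhn–Tucker points, and each of them satisfies

$$\bar x^T\hat v+\bar u^T\hat y+\bar v^T\hat x+\bar y^T\hat u\le\hat x^TQ\hat x+c^T\hat x-b^T\hat u+\theta_Q(\hat x).$$

A component is bounded over these points if and only if its complement is positive at some solution of (3.4).

**Proof** Apply Theorem 3.1 with

$$M=\begin{pmatrix}Q&-B^T\\B&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

The symmetric part of $M$ is $\operatorname{diag}(Q,0)$, so $M$ is copositive plus and $\theta(\hat x,\hat u)=\theta_Q(\hat x)$. Also $\hat x^T\hat v+\hat u^T\hat y=\hat x^TQ\hat x+c^T\hat x-b^T\hat u$. □

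The correction $\theta_Q$ does not depend on $B$, $b$ or $c$. For $Q=0$ we recover the linear programming bounds of [14, Theorem 3.1].

Our last result gives a sense in which the doubt expressed in [14] was justified. The reduction is in the manner of Murty and Kabadi [16].

**3.4 Theorem** Fix $0<\varepsilon<1$. For a symmetric strictly copositive integer matrix $M$ of binary length $\ell$, let $R(M)$ be the largest value of $\|\bar z\|_1$ over the solutions of (1.1) with $q=-e$. Unless P = NP, no polynomial time algorithm finds, for every such $M$, a number $\beta$ with

$$R(M)\le\beta\le2^{\ell^{1-\varepsilon}}R(M).$$

**Proof** Let $\mu(M)=\min\{z^TMz\mid z\ge0,\ e^Tz=1\}$. Every solution satisfies $\|\bar z\|_1=\bar z^TM\bar z\ge\mu(M)\|\bar z\|_1^2$. If $z$ attains $\mu(M)$, its optimality conditions show that $z/\mu(M)$ is a solution. Hence $R(M)=1/\mu(M)$.

The exact cover problem asks whether $Bx=e$ has a zero-one solution, where $B$ is a zero-one matrix without zero columns. It is NP-complete [9]. Given $B$, define a symmetric integer matrix $C$, of order $k$ say, by

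$$z^TCz=\|Bx-te\|_2^2+\sum_{i\ne j}(B^TB)_{ij}x_ix_j,\qquad z=(x,t).$$

This form is nonnegative for $z\ge0$. An exact cover $x$ gives the zero $(x,1)$. Conversely, at a nonzero nonnegative zero we have $t>0$, and the columns in the support of $x$ are disjoint and cover all rows. So $\mu(C)=0$ exactly when an exact cover exists.

Suppose $\mu=\mu(C)>0$, and take a minimizer $z$ with minimal support $\alpha$. Then $C_{\alpha\alpha}z_\alpha=\mu e$. A nonzero null vector of $C_{\alpha\alpha}$ would be orthogonal to $e$, and moving along it would give a minimizer with smaller support. So $C_{\alpha\alpha}$ is nonsingular, and Cramer's rule gives

$$1/\mu=e^TC_{\alpha\alpha}^{-1}e\le k^2\big(k\max_{i,j}|C_{ij}|\big)^k\le2^r,$$

where $r$ is the least integer satisfying the last inequality. It is polynomially bounded in the size of $B$.

For $s\ge2r$, the matrix $M=2^sC+\mathrm{Id}$ is strictly copositive and has length $\ell\le c_0k^2s$, where $c_0\ge1$ is an absolute constant. Take the least integer $s\ge2r$ with $s^\varepsilon>2c_0k^2$. This $s$ is polynomially bounded, and $\ell^{1-\varepsilon}<s/2\le s-r$.

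If an exact cover exists, then $\mu(M)\le1$, so $\beta\ge1$. If none exists, then $\mu(M)\ge2^{s-r}$, so $\beta<1$. Thus $\beta$ decides the exact cover problem. □

## 4. Conclusion

For every feasible cosufficient problem, feasible points supply numerical bounds for exactly those solution components that are bounded. In particular this holds for copositive plus matrices, which settles both points raised in [14, Remark 2.4]. Cosufficiency is also necessary if inequality (1.2) is to hold for all $q$ and all pairs of feasible points. The price of leaving the sufficient matrices is one extra term in the numerator, quadratic in $\hat z$. In the copositive plus case the least correction depending only on $\hat z$ and $M+M^T$ is $\theta(\hat z)$. Further background on the matrix classes used here can be found in [3].
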